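\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the DQN Error Bound in Dynamic Population Games: The Case of Karma Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Population Games (DPGs) model Karma economies, in which agents bid non-tradable tokens for a scarce resource. Cederle, Bolognani and Susto considered a newcomer who enters such an economy at equilibrium and trains a Deep Q-Network (DQN). They bounded its error by $C_{DQN}/\sqrt{N_s}+C_{MF}/N$, for a replay buffer of size $N_s$ and a population of size $N$. Their proof uses an action gap to carry a convergence theorem of Zhang et al.\ over to a changing environment. We prove the same bound in a few lines, from a subset of the hypotheses of that proof. We need no action gap, no lower bound on $N$, and no convergence theorem. The main observation is that the exploration rule inherited from Zhang et al.\ can be solved for the distance to the optimal weights. Since this also shows how strong that rule is, we add a second short argument, which permits any exploration rule provided that the buffer covers all state-action pairs and the network fits its targets.
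\end{abstract}

\section{Introduction}
\label{sec:intro}

When a scarce resource is contested repeatedly, an agent who gives way today can be compensated with priority tomorrow. \emph{Karma economies} \cite{elokda2024self} keep this account with tokens that can be bid but not traded. For large populations they are described by \emph{Dynamic Population Games} (DPGs) \cite{elokda2024dynamic}, where each agent solves a Markov Decision Process (MDP) that depends on the states and the policy of the population.

A newcomer does not know this MDP, and its own experiments shift the MDP while it learns. Cederle et al.\ \cite[Theorem~4.1]{cederle2026} bound the error of a newcomer who uses Deep Q-Networks (DQN) \cite{mnih2015}. They first show that the optimal Q-function moves by $O(1/N)$. Assuming an action gap and a large population, they deduce that the optimal policy does not move at all. They then identify a distribution shift term in the DQN analysis of Zhang et al.\ \cite{zhang2023} with its counterpart in a fixed MDP, and invoke that analysis. The result therefore rests on a convergence theory for nonconvex training, and on its transfer to a changing MDP. We ask: \emph{how much of this does the bound require?} Our contributions are as follows.

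\begin{itemize}[leftmargin=1em]
\item We prove the bound of \cite{cederle2026} by looking only at the last iteration (Theorem~\ref{thm:main}). One hypothesis that \cite{cederle2026} takes from \cite{zhang2023} prescribes the exploration probability as an affine function of $\sqrt{N_s}$ times the distance to the optimal weights. Solving for that distance gives the first term of the bound, and one Bellman step gives the second. The action gap, the population threshold, the comparison of policies and the convergence theorem all drop out, with no loss in the constants.
\item The same calculation shows that the $1/\sqrt{N_s}$ rate is already encoded in the inherited hypotheses. We therefore also derive this rate from the data, for any exploration rule and with the same mean field term, under conditions on the buffer and the training loss (Theorem~\ref{thm:buffer}). This result is a supplement, and the proof of Theorem~\ref{thm:main} does not use it.
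\end{itemize}

\section{Related Works}
\label{sec:relworks}

\paragraph{Guarantees for DQN}
The theorem we reprove is due to Cederle et al.\ \cite{cederle2026}, and theirs is the only earlier proof we know. The exploration rule is due to Zhang et al.\ \cite{zhang2023}, who treat a fixed MDP. They use the rule to choose the exploration probability from the error, whereas we read it in the opposite direction. Fan et al.\ \cite{fan2020} idealize each target update as a least-squares regression, and Halgryn et al.\ \cite{halgryn2026} extend that analysis to dependent data. Section~\ref{sec:method2} adopts the same view of training.

\paragraph{Learning in perturbed environments}
Comparing two MDPs by applying the Bellman operator of one to the value function of the other is classical \cite{whitt1978,bozkurt2024}. Our treatment of the mean field term is this calculation. It also appears in \cite{cederle2026}, and we claim no novelty for it. Szita et al.\ \cite{szita2002} and Cs\'aji and Monostori \cite{csaji2008} proved that tabular Q-learning is asymptotically near-optimal when the environment varies near a base MDP. Theorem~\ref{thm:buffer} is a finite-sample statement of that kind. It combines the error recursion of approximate value iteration \cite{bertsekas1996} with the device, used by Wainwright \cite{wainwright2019}, of contracting with the empirical Bellman operator and measuring the noise only at the optimal Q-function.

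\section{Preliminaries}
\label{sec:back}

As in \cite{cederle2026}, discrete arguments go in square brackets and continuous ones in parentheses. We write $\norm{\cdot}_\infty$ for the largest absolute entry and $\norm{\cdot}_F$ for the Frobenius norm.

\paragraph{Dynamic Population Games (DPGs)}
An agent has a state $x$ in a finite set $\cX$ and chooses an action from a nonempty subset $\cA[x]$ of a finite set $\cA$. Let $\cZ=\{(x,a):a\in\cA[x]\}$ be the set of feasible pairs. A \emph{mean field} $s=(\mu,\pi)$ consists of a distribution $\mu$ on $\cX$ and a stationary randomized policy $\pi$. The mean fields form a compact convex set $\cS$, of diameter $C_0=\sup_{s,s'\in\cS}\norm{s-s'}_\infty$.

Each $s\in\cS$ defines an MDP with rewards $r[z](s)\in[0,R_{\max}]$, transition probabilities $p[x^+\mid z](s)$ and discount factor $\alpha\in[0,1)$. Its Bellman operator on $\mathbb{R}^{\cZ}$ is
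\[
(\cT_sQ)[z]=r[z](s)+\alpha\sum_{x^+\in\cX}p[x^+\mid z](s)\max_{a\in\cA[x^+]}Q[x^+,a].
\]
Maxima and averages are nonexpansive in $\norm{\cdot}_\infty$, so $\cT_s$ is an $\alpha$-contraction. Its fixed point is the optimal Q-function $Q^*(s)$, whose entries lie in $[0,B]$ with $B=R_{\max}/(1-\alpha)$.

\begin{definition}[Stationary Nash Equilibrium \cite{elokda2024dynamic}]
A mean field $s^*=(\mu^*,\pi^*)$ is a Stationary Nash Equilibrium (SNE) if, in the MDP defined by $s^*$, the policy $\pi^*$ is optimal and leaves $\mu^*$ invariant.
\end{definition}

We fix an SNE $s^*$ and write $Q^*=Q^*(s^*)$ and $V^*[x]=\max_{a\in\cA[x]}Q^*[x,a]$.

\paragraph{Karma Economies}
A state $x=[u,k]$ records an urgency $u\ge0$ and a balance $k\in\{0,\dots,K\}$. The agent bids $a\in\{0,\dots,k\}$ against a random opponent. The winner earns its urgency as a reward, and its bid is shared among the population. Appendix~\ref{app:karma} writes out $r$ and $p$ and proves that there are finite $L_r,L_p$ with
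\begin{equation}
\label{eq:lip}
\norm{r(s)-r(s')}_\infty\le L_r\norm{s-s'}_\infty,\qquad
\norm{p(s)-p(s')}_\infty\le L_p\norm{s-s'}_\infty
\end{equation}
for all $s,s'\in\cS$. For any such pair, the mean field constant of \cite{cederle2026} is
\begin{equation}
\label{eq:CMF}
C_{MF}=\frac{(1-\alpha)L_r+\alpha R_{\max}|\cX|L_p}{(1-\alpha)^2}\,C_0 .
\end{equation}

\paragraph{Deep Q-Networks}
DQN represents a Q-function by a ReLU network $Q(\bW)\in\mathbb{R}^{\cZ}$. In outer iteration $t$ it freezes the weights $\bW_t$ and plays $\varepsilon_t$-greedily with respect to $Q(\bW_t)$. It then obtains $\bW_{t+1}$ by gradient steps on a replay buffer of $N_s$ transitions. The output is $\hat\bW=\bW_T$. A composition of matrix products and ReLUs is Lipschitz on bounded sets, so
\begin{equation}
\label{eq:net}
\norm{Q(\bW)-Q(\bW')}_\infty\le\Lambda\norm{\bW-\bW'}_F ,
\end{equation}
where $\Lambda$ depends only on the network and on the size of the weights involved.

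We recall the part of \cite{zhang2023} that gives $C_{DQN}$ its meaning. Assumption~1 there provides weights $\bW^*$ with zero Bellman error, which are taken to represent the optimal Q-function. With $e_t=\norm{\bW_t-\bW^*}_F$, Theorem~1 there assumes that the exploration probabilities $\varepsilon_1,\dots,\varepsilon_T\in[0,1]$ obey
\begin{equation}
\label{eq:rule}
\varepsilon_t=\frac{c_\varepsilon\,\theta\sqrt{N_s}\;e_t}{(1-C_{\max})\,|\cA|\,R_{\max}}-\frac{C_{\max}}{1-C_{\max}} .
\end{equation}
Here $c_\varepsilon\in(0,(1-\alpha)^2]$ is fixed, and the constant $C_{\max}\in(0,1)$ bounds the fraction of non-optimal greedy actions. We have written $\theta\sqrt{N_s}$ for a factor given there as $\Theta(\sqrt{N_s})$. Under further conditions on sampling, initialization, $N_s$ and $T$, that theorem bounds the Q-function error by $\Lambda e_T$ and asserts that, with high probability,
\begin{equation}
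\label{eq:zhang}
\Lambda e_T\le\frac{C_{\max}|\cA|R_{\max}}{(1-\alpha)^2\,\Theta(\sqrt{N_s})}=:\frac{C_{DQN}}{\sqrt{N_s}} .
\end{equation}
Thus $C_{DQN}$ contains an unspecified constant factor. We quote \eqref{eq:zhang} only to compare constants, and no proof below uses it.

\section{The Error Bound for a Novel Agent in a Karma Economy}
\label{sec:method1}

We work in the model of \cite{cederle2026}. The learner carries weight $1/N$ and the rest of the population stays at $s^*$. The mean field at outer iteration $t$ is therefore
\begin{equation}
\label{eq:mix}
s_t=\Bigl(1-\frac1N\Bigr)s^*+\frac1N\,\sigma_t,\qquad\sigma_t\in\cS,
\end{equation}
where $\sigma_t$ consists of the learner's state distribution and policy. We allow $\sigma_t$ to be arbitrary.

The statement of \cite[Theorem~4.1]{cederle2026} leaves its conditions on DQN implicit in the reference to $C_{DQN}$. Some conditions are necessary, since an untrained network need not be near $Q^*$. The proof in \cite[Appendix~A.2]{cederle2026} identifies them: it takes the hypotheses of \cite[Theorem~1]{zhang2023} to hold for the MDP of $s_t$ at every outer iteration, up to the final one $t=T$. We keep two of these hypotheses, at $t=T$ only.

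\begin{assumption}
\label{ass:dqn}
There are weights $\bW^*$ with $Q(\bW^*)=Q^*(s_T)$, and the exploration probability $\varepsilon_T\in[0,1]$ obeys \eqref{eq:rule} with $e_T=\norm{\bW_T-\bW^*}_F$.
\end{assumption}

The game enters only through the following lemma. It and the main theorem are proved in Appendix~\ref{app:proof}.

\begin{lemma}
\label{lem:defect}
Every mean field $s$ of the form \eqref{eq:mix} satisfies $\norm{\cT_sQ^*-Q^*}_\infty\le(1-\alpha)\,C_{MF}/N$.
\end{lemma}

\begin{theorem}
\label{thm:main}
Consider a Karma DPG at any SNE, with any population size $N\ge1$. Every run of DQN by the new agent that satisfies Assumption~\ref{ass:dqn} returns weights with
\begin{equation}
\label{eq:main}
\max_{(x,a)\in\cZ}\bigl|Q(\hat\bW)[x,a]-Q^*[x,a]\bigr|\le\frac{C_{DQN}}{\sqrt{N_s}}+\frac{C_{MF}}{N},
\end{equation}
where $C_{MF}$ is given by \eqref{eq:CMF} and one may take
\begin{equation}
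\label{eq:CDQN}
C_{DQN}=\bigl(C_{\max}+(1-C_{\max})\varepsilon_T\bigr)\frac{\Lambda|\cA|R_{\max}}{\theta c_\varepsilon}\;\le\;\frac{\Lambda|\cA|R_{\max}}{\theta c_\varepsilon}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~4.1]{cederle2026}, constants included. The constant $C_{MF}$ is identical. For $C_{DQN}$, the proof shows that $\Lambda e_T$ \emph{equals} the value \eqref{eq:CDQN} divided by $\sqrt{N_s}$. That value is therefore the smallest for which \eqref{eq:zhang} can hold with the given parameters, even in a fixed MDP. For $c_\varepsilon=(1-\alpha)^2$ and $\varepsilon_T=0$ it is the expression in \eqref{eq:zhang}, with hidden factor $\Lambda/\theta$.

The theorem of \cite{cederle2026} also assumes that in every state the best action leads the others in $Q^*$ by some $\delta>0$, and that $N>2C_{MF}/\delta$. Theorem~\ref{thm:main} needs neither condition, so it covers equilibria with randomized bids. When both do hold, the right side of \eqref{eq:main} is below $\delta/2$ for large $N_s$, and the greedy policy of $Q(\hat\bW)$ is then exactly $\pi^*$.

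\section{Towards Arbitrary Exploration in Karma DPGs}
\label{sec:method2}

Rule \eqref{eq:rule} involves a distance that the agent does not know. In this section we drop Assumption~\ref{ass:dqn} and apply Lemma~\ref{lem:defect} directly to the replay buffer.

\paragraph{Replay Model}
At step $i=1,2,\dots$ the agent plays a pair $z_i\in\cZ$ under a mean field $s^{(i)}$ of the form \eqref{eq:mix}. Both may depend on the past in any way. Let $\cF_i$ be the history up to and including their choice. Given $\cF_i$, the reward $R_i\in[0,R_{\max}]$ has mean $r[z_i](s^{(i)})$, and the successor $x_i^+$ has law $p[\,\cdot\mid z_i](s^{(i)})$.

The buffer $\cD_t$ is a set of $N_s$ step indices fixed in advance, such as the last $N_s$ steps before a scheduled target update. Buffers may overlap. With $Q_t=Q(\bW_t)$, the training loss of outer iteration $t$ is
\[
\cL_t(Q)=\frac1{N_s}\sum_{i\in\cD_t}\Bigl(Q[z_i]-R_i-\alpha\max_{a\in\cA[x_i^+]}Q_t[x_i^+,a]\Bigr)^2 .
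\]

\begin{theorem}
\label{thm:buffer}
Fix $\lambda,\ell>0$, $\omega\ge0$ and $T\ge1$ with $\alpha^T\le1/\sqrt{N_s}$. Outside an event of probability at most $2T|\cZ|e^{-\ell}$, the following holds. If, for every $t<T$,
\begin{enumerate}[label=(\roman*)]
\item each pair in $\cZ$ occurs at least $\lambda N_s$ times in $\cD_t$, and
\item $\cL_t(Q_{t+1})\le\min_{Q\in\mathbb{R}^{\cZ}}\cL_t(Q)+\omega^2/N_s$,
\end{enumerate}
then
\[
\norm{Q_T-Q^*}_\infty\le\frac1{\sqrt{N_s}}\left(\norm{Q_0-Q^*}_\infty+\frac{\omega+B\sqrt{\ell/2}}{(1-\alpha)\sqrt\lambda}\right)+\frac{C_{MF}}N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:buffer}.

\paragraph{Discussion and Limitations}
The agent can check (i) and (ii) from its own data. The samples need not be independent, the initialization is arbitrary, and the mean field may change at every step. However, we do not prove that gradient descent achieves (ii). Condition (i) may also require resets, because redistribution can make low balances unreachable. Alternatively, $\cX$ can be replaced by any subset that the transitions never leave, with the same proof. These conditions differ from those of \cite{cederle2026}, so it is Theorem~\ref{thm:main} that recovers their result.

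\section{Conclusions}
\label{sec:conc}

Under its own hypotheses, the error bound for a newcomer to a Karma economy follows from one rearrangement of the exploration rule and one Bellman step. No property of the equilibrium policy is involved. Like the original theorem, Theorem~\ref{thm:main} is conditional on that rule, and does not show that an agent can implement it. Theorem~\ref{thm:buffer} replaces the rule by observable conditions. Guaranteeing those conditions in advance for a given network and optimizer is a separate problem, which we do not address.

\appendix
\section{Appendix}

The appendix has four parts. The first two form the whole proof of the main theorem.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Appendix~\ref{app:karma}}: Karma rewards and transitions
\item \textbf{Appendix~\ref{app:proof}}: Proofs of Lemma~\ref{lem:defect} and Theorem~\ref{thm:main}
\item \textbf{Appendix~\ref{app:buffer}}: Proof of Theorem~\ref{thm:buffer}
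\item \textbf{Appendix~\ref{app:remarks}}: Additional remarks
\end{itemize}

\subsection{Karma rewards and transitions}
\label{app:karma}

In the \emph{pay bid to society} scheme \cite{elokda2024self,cederle2026}, the probability of winning with bid $a$ and the average payment are
\[
\gamma[a](s)=\sum_{(x',a')\in\cZ}\mu[x']\pi[a'\mid x']\bigl(\mathbf 1_{a>a'}+\tfrac12\mathbf 1_{a=a'}\bigr),
\qquad
\bar p(s)=\sum_{(x,a)\in\cZ}\mu[x]\pi[a\mid x]\,\gamma[a](s)\,a .
\]
Each agent receives $\lfloor\bar p\rfloor$ or $\lceil\bar p\rceil$ tokens, with mean $\bar p\in[0,K]$. Equivalently, it receives $j$ tokens with probability $h[j](s)=\max\{0,1-|\bar p(s)-j|\}$. With $\phi$ the exogenous urgency chain, $r[u,k,a]=u\,\gamma[a]$ and
\[
p[u^+,k^+\mid u,k,a]=\phi[u^+\mid u]\sum_{j=0}^Kh[j]\Bigl(\gamma[a]\,\mathbf 1_{k^+=\min\{K,\,k-a+j\}}+(1-\gamma[a])\,\mathbf 1_{k^+=\min\{K,\,k+j\}}\Bigr).
\]
We cap balances at $K$. Overflow is not specified in \cite{cederle2026}, and any other rule independent of $s$ works equally well.

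The functions $\gamma[a]$ and $\bar p$ are polynomials, hence Lipschitz on $\cS$. Each $h[j]$ is a $1$-Lipschitz function of $\bar p$. Finite sums and products of bounded Lipschitz functions are Lipschitz, which proves \eqref{eq:lip}.

\subsection{Proofs of Lemma~\ref{lem:defect} and Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
By \eqref{eq:mix}, $\norm{s-s^*}_\infty\le C_0/N$. Since $Q^*=\cT_{s^*}Q^*$,
\[
(\cT_sQ^*-Q^*)[z]=r[z](s)-r[z](s^*)+\alpha\sum_{x^+\in\cX}\bigl(p[x^+\mid z](s)-p[x^+\mid z](s^*)\bigr)V^*[x^+].
\]
By \eqref{eq:lip} and $0\le V^*\le B$, the absolute value is at most $(L_r+\alpha|\cX|L_pB)\,C_0/N=(1-\alpha)C_{MF}/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tilde Q=Q^*(s_T)=Q(\bW^*)$. Using \eqref{eq:net} and then solving \eqref{eq:rule} for $e_T$,
\begin{equation}
\label{eq:first}
\norm{Q(\hat\bW)-\tilde Q}_\infty\le\Lambda e_T
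=\Lambda\,\frac{\bigl(C_{\max}+(1-C_{\max})\varepsilon_T\bigr)|\cA|R_{\max}}{c_\varepsilon\,\theta\sqrt{N_s}}
=\frac{C_{DQN}}{\sqrt{N_s}} .
\end{equation}
Since $\tilde Q=\cT_{s_T}\tilde Q$, contraction and Lemma~\ref{lem:defect} give
\[
\norm{\tilde Q-Q^*}_\infty
\le\norm{\cT_{s_T}\tilde Q-\cT_{s_T}Q^*}_\infty+\norm{\cT_{s_T}Q^*-Q^*}_\infty
\le\alpha\norm{\tilde Q-Q^*}_\infty+(1-\alpha)\frac{C_{MF}}N .
\]
Hence $\norm{\tilde Q-Q^*}_\infty\le C_{MF}/N$, and adding \eqref{eq:first} gives \eqref{eq:main}. The inequality in \eqref{eq:CDQN} holds because $\varepsilon_T\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:buffer}}
\label{app:buffer}

We use Hoeffding's lemma \cite{hoeffding1963}: if $Y\in[0,B]$, then $\mathbb E\,e^{\eta(Y-\mathbb EY)}\le e^{\eta^2B^2/8}$ for all real $\eta$.

\begin{proof}
Put $n=\lambda N_s$, and let $n_t[z]$ count the indices $i\in\cD_t$ with $z_i=z$. Under (i), define
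\[
(\hat\cT_tQ)[z]=\frac1{n_t[z]}\sum_{i\in\cD_t:\,z_i=z}\Bigl(R_i+\alpha\max_{a\in\cA[x_i^+]}Q[x_i^+,a]\Bigr).
\]
This is an $\alpha$-contraction, however the data were generated.

\emph{Fitting error.} Completing the square gives
\[
\cL_t(Q)-\min\cL_t=\frac1{N_s}\sum_{z\in\cZ}n_t[z]\bigl(Q[z]-(\hat\cT_tQ_t)[z]\bigr)^2 .
\]
So (i) and (ii) imply $\norm{Q_{t+1}-\hat\cT_tQ_t}_\infty\le\omega/\sqrt n$.

\emph{Sampling error.} The variable $Y_i=R_i+\alpha V^*[x_i^+]$ lies in $[0,B]$. Its conditional mean given $\cF_i$ is $m_i=(\cT_{s^{(i)}}Q^*)[z_i]$. By Lemma~\ref{lem:defect}, $|m_i-Q^*[z_i]|\le(1-\alpha)C_{MF}/N$.

Fix $t$ and $z$, and let $S=\sum_{i\in\cD_t}\mathbf 1_{z_i=z}(Y_i-m_i)$. Since $z_i$ is $\cF_i$-measurable, applying Hoeffding's lemma conditionally at each step gives
\[
\mathbb E\exp\bigl(\eta S-\eta^2B^2n_t[z]/8\bigr)\le1 .
\]
Take $\eta=\pm\sqrt{8\ell/n}\,/B$. By Markov's inequality, $|\eta S|\le\ell\,n_t[z]/n+\ell$ with probability at least $1-2e^{-\ell}$. When $n_t[z]\ge n$, this gives $|S|/n_t[z]\le2\ell/(n|\eta|)=B\sqrt{\ell/(2n)}$. Now take a union bound over $t<T$ and $z\in\cZ$. Outside an event of probability at most $2T|\cZ|e^{-\ell}$, condition (i) implies
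\[
\norm{\hat\cT_tQ^*-Q^*}_\infty\le B\sqrt{\frac{\ell}{2n}}+(1-\alpha)\frac{C_{MF}}N\qquad\text{for all }t<T .
\]

\emph{Recursion.} Passing from $Q_{t+1}$ to $Q^*$ through $\hat\cT_tQ_t$ and $\hat\cT_tQ^*$,
\[
\norm{Q_{t+1}-Q^*}_\infty\le\alpha\norm{Q_t-Q^*}_\infty+\frac{\omega+B\sqrt{\ell/2}}{\sqrt n}+(1-\alpha)\frac{C_{MF}}N .
\]
Iterate, and use $\sum_{t<T}\alpha^t\le1/(1-\alpha)$ and $\alpha^T\le1/\sqrt{N_s}$.
\end{proof}

\subsection{Additional remarks}
\label{app:remarks}

\paragraph{The reference weights}
Following \cite{cederle2026}, Assumption~\ref{ass:dqn} measures $e_T$ from weights that represent the current optimal Q-function $Q^*(s_T)$. If $e_T$ is instead measured from weights that represent the equilibrium function $Q^*$, then \eqref{eq:first} holds with $Q^*$ in place of $\tilde Q$, and \eqref{eq:main} follows at once.

\paragraph{Why we do not argue through the optimal policy}
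Agreement of optimal policies does not by itself carry a convergence guarantee from a fixed MDP to a changing one. Take one state, one action, and reward $(1-\alpha)c_t$ at iteration $t$, where $c_t=1+(-1)^t\Delta$ and $\alpha,\Delta\in(0,1)$. The optimal policy never changes, and the optimal value at iteration $t$ is $c_t$. Exact value iteration $q_{t+1}=(1-\alpha)c_t+\alpha q_t$ approaches the orbit $1-(-1)^t\Delta(1-\alpha)/(1+\alpha)$. This orbit stays at distance at least $2\alpha\Delta/(1+\alpha)$ from both optimal values, although there is no sampling error. The example does not contradict the theorem of \cite{cederle2026}. It shows that closeness to $Q^*(s_T)$ needs a reason other than the action gap, and \eqref{eq:first} supplies one.

\end{document}
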